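# The Optimal Coverage Error of Efficient Confidence Sets in Heavy-Tailed Regression of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear model with $n$ observations, $d=o(n)$ sub-Gaussian covariates, and conditionally centered errors whose conditional $L^1$ and $L^q$ norms are comparable to a common unknown scale. Call a confidence set efficient if, under Gaussian errors, it asymptotically excludes false parameter values as often as the chi-squared ellipsoid does. We determine, up to a power of $\log d$, the smallest worst-case coverage error of an efficient, possibly randomized, confidence set. It is $n^{2-q}/\sqrt d$ when $q>2$ and $d\ge n^c$ for some $c>0$. It is $\min(1,n^{2/q-1}/\sqrt d)$ when $1<q\le2$ and $d\to\infty$. The optimal error therefore decreases with the dimension. For $q=4$ it is $n^{-2}d^{-1/2}$, whereas the bound of Chen and Zhou for the Huber multiplier bootstrap is $(d^3/n)^{1/4}$. For $q=2$, efficiency is compatible with vanishing coverage error if and only if $d\to\infty$. The two are compatible for some $d=o(n)$ if and only if $q>4/3$. One procedure attains all the upper bounds without knowing $q$.

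## 1 Introduction

A confidence set should have coverage close to its nominal level, and it should exclude false parameter values. Under Gaussian errors the chi-squared ellipsoid does both. Under heavy tails the two goals conflict. Bahadur and Savage (1956) showed that, without a quantitative restriction on the tails, no informative confidence set for a mean is valid: mass too small to appear in the sample can move the mean arbitrarily far. A moment bound limits this effect but does not remove it. This paper measures what remains of it in regression with many covariates.

### 1.1 Confidence sets

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where
$$Y=X^\top\theta^*+\varepsilon,\qquad \theta^*\in\mathbb R^d .$$
Chen and Zhou (2020) calibrate the excess loss of adaptive Huber regression (Sun, Zhou and Fan, 2020) by the multiplier bootstrap, building on Spokoiny and Zhilova (2015). For a sub-Gaussian design and homoscedastic errors with four conditional moments, their Theorem 2.6 bounds the coverage error by a multiple of $\{(d+\log n)^3/n\}^{1/4}$. Their estimator needs only two moments. This raises two questions: how far can the coverage error be reduced, and how many moments does accurate coverage require?

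The underlying normal approximations have since been sharpened. Under fourth-moment conditions, Zhilova (2020) obtains errors of order $(d^2/n)^{1/2}$ over Euclidean balls. Fang and Koike (2020) obtain $n^{-1/8}+(d/n)^{1/6}$ over centered balls, and they prove bootstrap consistency for $d=o(n)$ when the summands are sub-Gaussian. These bounds increase with $d$, and they concern a given statistic.

The closest work on optimality is that of Hall and Jing (1995), for a scalar mean, and Calonico, Cattaneo and Farrell (2022), for local polynomial regression. Both find minimax coverage errors within prescribed families of intervals. Another line of work asks only that coverage be at least nominal; see Romano and Wolf (2000), Hammouda, Minsker and Ndaoud (2026), and Ramdas and Martinez-Taboada (2026). Here the dimension grows, and confidence sets of any form are allowed.

### 1.2 Optimal coverage error

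Exact coverage alone is trivial, since one may report $\mathbb R^d$ with probability $1-\alpha$ and the empty set otherwise. We therefore require first-order efficiency under Gaussian errors (Definition 2.1). The answer is governed by
$$\kappa_n=\frac1{\sqrt d}\times\begin{cases}n^{2/q-1},&1<q\le2,\\ n^{2-q},&q\ge2.\end{cases}\tag{1.1}$$

Suppose that $d=o(n)$ and that the design and moment assumptions of Condition 2.1 hold. Theorem 2.1 shows that every efficient set has worst-case coverage error at least a constant times $\kappa_n\wedge1$. For $d\to\infty$, Theorems 3.1 and 3.2 give an efficient randomized set with coverage error at most $(\log d)^C\kappa_n+d^{-\log d}$. The last term is negligible if $q\le2$ or $d\ge n^c$.

The rate has a simple interpretation. Truncating the errors near the level $\sqrt n$, or at the size of the largest few observations if that is greater, leaves a bias. The square of this bias, multiplied by $n$, is the second factor in (1.1). It enters a chi-squared statistic as a noncentrality parameter, and that statistic fluctuates on the scale $\sqrt d$. A large dimension can thus absorb a bias that would ruin inference on a scalar, even when the variance is infinite.

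Neither bound follows directly from this calculation. For the upper bound, $\kappa_n$ can be far smaller than the error of a normal approximation. We avoid that approximation by modifying the martingale product of McLeish (1974) so that its expectation has no term linear in the bias. For the lower bound, the chance of observing an outlier under our least favorable laws can be far larger than $\kappa_n$. We average Bahadur–Savage perturbations over a sphere of directions, as in minimax testing (Ingster and Suslina, 2003), and continue the average analytically to complex measures. The use of analytic continuation to study similar tests goes back to Linnik (1968).

### 1.3 Organization of the paper

Section 2 gives the setting and the lower bound. Section 3 describes the procedure and its guarantees, and Section 4 discusses limitations. All proofs are in the appendices.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a random variable or vector, $\|\cdot\|_p$ is the $L^p$ norm. The Huber score is $\psi_\tau(x)=\operatorname{sign}(x)(|x|\wedge\tau)$. The variable $G$ is standard normal, with distribution function $\Phi$, density $\varphi$ and upper $\alpha$-quantile $z_\alpha$. The upper $\alpha$-quantile of $\chi^2_d$ is $\chi^2_{d,\alpha}$, and $\chi^2_d(\lambda)$ has noncentrality $\lambda$. The level $\alpha\in(0,1)$ is fixed, $d=d(n)$, and limits are taken as $n\to\infty$.

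## 2 Limits of robust confidence sets

### 2.1 Preliminaries

Fix $q>1$, $A_0\ge\sqrt2$ and $K>\|G\|_q/\|G\|_1$.

**Condition 2.1.** (i) The matrix $\Sigma=\mathbb E(XX^\top)$ is positive definite, and $Z=\Sigma^{-1/2}X$ satisfies $\mathbb P(|v^\top Z|\ge A_0y)\le2e^{-y^2}$ for all unit vectors $v$ and all $y\ge0$.

(ii) There is a number $\sigma_1>0$ such that, almost surely,
$$\mathbb E(\varepsilon\mid X)=0,\qquad \mathbb E(|\varepsilon|\mid X)\ge\sigma_1,\qquad \mathbb E(|\varepsilon|^q\mid X)\le(K\sigma_1)^q .$$

Let $\mathcal P_q$ be the class of laws of $(Y,X)$ that satisfy Condition 2.1. Let $\mathcal P_q^\circ$ be the subclass on which $\mathbb E(\varepsilon^2\mid X)$ equals a finite constant $\sigma^2$, which may depend on the law. For $q>2$, Hölder's inequality places the model of Chen and Zhou (2020) inside $\mathcal P_q^\circ$, with $K$ determined by their bound on $\mathbb E(|\varepsilon/\sigma|^q\mid X)$.

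A confidence set $\mathcal C_n$ may depend on the data and on auxiliary randomness. Its coverage error over a class $\mathcal P$ is
$$\Delta_n(\mathcal C_n,\mathcal P)=\sup_{P\in\mathcal P}\big|\mathbb P_P(\theta^*\in\mathcal C_n)-(1-\alpha)\big| .$$

If one observed an estimator with law $\mathcal N(\theta^*,\sigma^2\Sigma^{-1}/n)$, the chi-squared ellipsoid would contain a given $\theta$ with probability $\beta_d(\lambda(\theta))$, where
$$\beta_d(\lambda)=\mathbb P\{\chi_d^2(\lambda)\le\chi^2_{d,\alpha}\},\qquad \lambda(\theta)=n|\Sigma^{1/2}(\theta-\theta^*)|^2/\sigma^2 .$$

**Definition 2.1.** The sequence $\mathcal C_n$ is *efficient on* a class $\mathcal Q$ of homoscedastic laws if
$$\sup_{P\in\mathcal Q}\ \sup_{\theta\in\mathbb R^d}\big|\mathbb P_P(\theta\in\mathcal C_n)-\beta_d(\lambda(\theta))\big|\to0 .$$
It is *Gaussian-efficient* if this holds when $\theta^*$ ranges over $\mathbb R^d$, $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$, and for each $n$ the law of $X$ is some single law satisfying Condition 2.1(i).

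### 2.2 Lower bound

**Theorem 2.1.** *Let $d=o(n)$, and let $\mathcal C_n$ be Gaussian-efficient.*

(i) *There is $c=c(\alpha,q,K,A_0)>0$ such that $\Delta_n(\mathcal C_n,\mathcal P_q^\circ)\ge c\,(\kappa_n\wedge1)$ for all large $n$.*

(ii) *If $\kappa_n\to\infty$, then $\inf_{P\in\mathcal P_q^\circ}\mathbb P_P(\theta^*\in\mathcal C_n)\to0$.*

**Remark 2.1 (Scope).** The theorem covers any loss function, tuning rule or resampling scheme that is Gaussian-efficient. The least favorable laws have the design used in Definition 2.1, which may be known and may contain an intercept. Their errors are conditionally Gaussian apart from a part of mass $O(1/n)$, so lattice effects play no role. Part (i) counts overcoverage as well as undercoverage.

## 3 A data-driven procedure

### 3.1 Construction

Assume $d\to\infty$ and $d=o(n)$. Let $a$ be a large absolute constant, fixed in Appendix A.1, and put
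$$\ell=\log d,\qquad \rho=\ell^{-a},\qquad T=\sqrt{\log\ell},\qquad n_0=\big\lceil (n/\ell)\vee\sqrt{nd}\,\big\rceil .$$
Reserve three disjoint pilot blocks $I_0,I_1,I_2$ of size $n_0$. Label the remaining observations $1,\dots,N$, so that $N\sim n$. Steps 1–3 are defined for each candidate $\theta$, with residuals $e_i=Y_i-X_i^\top\theta$.

**Step 1 (Truncation).** Let $\hat\Sigma=n_0^{-1}\sum_{i\in I_0}X_iX_i^\top$, and let $\hat\tau$ solve
$$\frac1{n_0}\sum_{i\in I_0}\min(e_i^2/\tau^2,1)=\frac1{n\rho^2}.\tag{3.1}$$
This is the censored equation of Hahn, Kuelbs and Weiner (1990), which Chen and Zhou use to tune the Huber loss. If $\hat\Sigma$ is singular or (3.1) has no unique solution, the step fails and we set $c_n(\theta)=0$. Otherwise define
$$w_i=\rho\,\psi_1(e_i/\hat\tau)\,\hat\Sigma^{-1/2}X_i,\qquad i\notin I_0 .$$

**Step 2 (Quadratic statistic).** With $\hat\Lambda_k=(n/n_0)\sum_{i\in I_k}w_iw_i^\top$ for $k=1,2$, let
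$$s^2=\tfrac12\operatorname{tr}(\hat\Lambda_1\hat\Lambda_2)+d/\ell,\qquad U=\sum_{1\le j<k\le N}w_j^\top w_k,\qquad W=U/s .$$
The omission of the diagonal follows Chen and Qin (2010). Put $S_j=\sum_{k\le j}w_k$, $m_j=w_j^\top S_{j-1}/s$ and $V_j=\sum_{k\le j}m_k^2$. Then $W=\sum_{j\le N}m_j$.

**Step 3 (Calibration).** For $0\le u\le T$, let $\Pi_j(u)=I(V_j\le1)\prod_{k\le j}(1+\mathrm ium_k)$, with $\Pi_0=1$, and
$$D(u)=1+\frac{\mathrm iu}{s}\sum_{1\le j<k\le N}\Pi_{j-1}(u)\,w_k^\top\big(w_j+\mathrm iu\,m_jS_{j-1}\big).\tag{3.2}$$
Define the affine functional
$$\mathcal J[f]=\frac12-\frac{1-2/\ell}{\pi}\int_0^T\Big(1-\frac uT\Big)\operatorname{Im}\big\{e^{-\mathrm iuz-u^2/2}f(u)\big\}\frac{du}u .$$
Let $H$ be independent of $G$ with the Fejér characteristic function $(1-|u|/T)_+$. The inversion formula of Gil-Pelaez (1951) gives, for $x\in\mathbb R$ and $y\in[0,1]$,
$$\mathcal J\big[e^{\mathrm iux+u^2y/2}\big]=\frac1\ell+\Big(1-\frac2\ell\Big)\mathbb P\big(x+\sqrt{1-y}\,G+H\le z\big).\tag{3.3}$$
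Choose the constant $z$ so that $\mathcal J[1]=1-\alpha$. This is possible for large $d$, and $z\to z_\alpha$. Put
$$J=\mathcal J[D],\qquad J_0=\mathcal J\big[e^{\mathrm iuW+u^2(V_N\wedge1)/2}\big].$$
Let $c_n(\theta)$ be the point of $[J_0-1/\ell,\,J_0+1/\ell]$ nearest to $J$. By (3.3), $c_n(\theta)\in[0,1]$.

**Step 4 (Enclosing ellipsoid).** Let $\tilde\theta$ be a least squares estimator from the first half of the full sample. Apply Steps 1–2 at $\theta=\tilde\theta$ to the second half alone, with $n'=\lfloor n/2\rfloor$ in place of $n$, to obtain $\hat\Sigma'$, $\hat\tau'$ and $U'$. Let
$$\mathcal B=\{\theta:|(\hat\Sigma')^{1/2}(\theta-\tilde\theta)|\le\hat r\},\qquad \hat r=\frac{4\hat\tau'}{n'\rho}\,(|U'|+d)^{1/2},$$
with $\mathcal B=\emptyset$ if Step 1 fails. This is the risk-estimation device of Robins and van der Vaart (2006), used here only to bound the diameter.

**Output.** Draw one independent $\omega$, uniform on $(0,1)$, and report
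$$\hat{\mathcal C}_n=\{\theta\in\mathcal B:\omega\le c_n(\theta)\}.$$

The form of (3.2) is chosen for two properties. At $\theta^*$, $D(u)$ is close to $\exp(\mathrm iuW+u^2V_N/2)$, so $J$ rarely needs adjusting. Also, given the observations before $j$, each summand is bilinear in the independent vectors $w_j$ and $w_k$. Its expectation therefore contains the truncation bias twice, whatever the skewness or variance of these vectors.

### 3.2 Theoretical results

The set $\hat{\mathcal C}_n$ does not depend on $q$, $K$ or $A_0$.

**Theorem 3.1 (Coverage).** *Let $d\to\infty$ and $d=o(n)$. For every $q>1$ and all large $n$,*
$$\Delta_n(\hat{\mathcal C}_n,\mathcal P_q)\le(\log d)^{2aq+3}\,\kappa_n+d^{-\log d}.$$

**Theorem 3.2 (Efficiency).** *Let $d\to\infty$ and $d=o(n)$. For every $q>2$, the set $\hat{\mathcal C}_n$ is efficient on $\mathcal P_q^\circ$, and hence Gaussian-efficient. Its diameter in the norm $|\Sigma^{1/2}\cdot|$ is $O_{\mathbb P}(\sigma\sqrt{d/n})$, uniformly over $\mathcal P_q^\circ$.*

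Together with Theorem 2.1, these results answer the two questions of Section 1.1.

**Corollary 3.1.** *Let $d=o(n)$. The following statements hold for coverage error over either $\mathcal P_q$ or $\mathcal P_q^\circ$.*

(i) *Suppose that $q\le2$ and $d\to\infty$, or that $q>2$ and $d\ge n^c$ for some $c>0$. Then the optimal coverage error of Gaussian-efficient sets is $\kappa_n\wedge1$, up to a power of $\log d$.*

(ii) *For $q=2$, a Gaussian-efficient set with vanishing coverage error exists if and only if $d\to\infty$.*

(iii) *For $1<q<2$, such a set exists if $d\ge n^{4/q-2}(\log n)^{8a+7}$, and only if $d/n^{4/q-2}\to\infty$. If $q\le4/3$, the worst-case coverage probability of every Gaussian-efficient set tends to zero.*

**Remark 3.1 (Comparison with the bootstrap bound).** Take $q=4$ and $d\asymp n^{b}$ with $0<b<1$. The optimal coverage error is $n^{-2-b/2}$ up to logarithms. The bound of Chen and Zhou is $n^{-(1-3b)/4}$, and it vanishes only for $b<1/3$.

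## 4 Discussion

In the ranges of Corollary 3.1, the best coverage error of an efficient set is the squared standardized truncation bias divided by $\sqrt d$, up to logarithms. The normal approximation errors that increase with $d$ can all be avoided.

The procedure is a theoretical benchmark. It is randomized, it need not be convex, and its logarithmic factors are large. Its coverage guarantee holds on all of $\mathcal P_q$, but its efficiency and diameter are established only for homoscedastic errors with more than two moments. The least favorable errors have constant conditional variance but are not independent of $X$, and we claim no lower bound under independence. The exact power of $\log d$ remains undetermined.

## Appendix A. Notation and technical lemmas

### A.1 Notation

In Appendices A and C, $d\to\infty$, $d=o(n)$, and $n$ is large. Constants $c,C$ depend only on $(\alpha,q,K,A_0)$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-5\ell^2}$.

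For a random scalar or vector $\xi$ and a number $x\ge0$, write $\xi\prec x$ if
$$\|\xi\|_{b\ell^2}\le C_b\,\ell^{C_0}x\quad\text{for each fixed }b\ge1 .$$
Here $C_0$ is absolute, and in particular does not depend on $a$ or $b$. Such bounds are uniform in indices and in $u\in(0,T]$. By the Hölder and Minkowski inequalities, they may be multiplied, averaged and integrated. By Markov's inequality, $\xi\prec x$ implies $|\xi|\le\ell^{C_0+1}x$ w.o.p.

Only finitely many exponents $C_0$ occur. We fix $a\ge3$ so large that each bound $\xi\prec\rho x$ below gives $|\xi|\le x/\ell^2$ w.o.p. and $\|\xi\|_2=o(x)$.

Fix $P\in\mathcal P_q$ and $\theta\in\mathbb R^d$. Put $g=\Sigma^{1/2}(\theta^*-\theta)$, so that the residual is $e=\varepsilon+g^\top Z$. The $w_i$ are unchanged when the residuals are rescaled, so we normalize $\sigma_1+|g|=1$. Given block $I_0$, the $w_i$ are independent copies of a vector $w$. With expectations conditional on that block, define
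$$\mu=n\,\mathbb Ew,\qquad \Lambda=n\,\mathbb E(ww^\top).$$
Also let
$$B=\hat\Sigma^{-1/2}\Sigma^{1/2},\qquad h(\tau)=\mathbb E\min(e^2/\tau^2,1),\qquad \gamma=\frac1{n\rho^2},\qquad \vartheta=\frac{N(N-1)}{2n^2}.$$
Then $\gamma\to0$, $\vartheta\le1/2$ and $\vartheta\to1/2$.

### A.2 Technical lemmas

**Lemma A.1.** *Suppose $\kappa_n\le1$. Uniformly in $P$ and $\theta$, w.o.p. Step 1 succeeds and the following hold.*

(a) *The singular values of $B$ are $1+o(1)$, $h(\hat\tau)=\{1+o(1)\}\gamma$, and $\hat\tau\ge c\rho\sqrt n$.*

(b) *For each fixed $b$, all unit $v$ and $2\le k\le b\ell^2$, we have $n\mathbb E|v^\top w|^k\le\rho^{k-2}(C_b\ell^2)^k$. In particular $\|\Lambda\|\le C\ell^4$. If $q\ge2$, then $\|\Lambda\|\le C$.*

(c) $|\mu-(n\rho/\hat\tau)Bg|^2\le C\ell^{2aq}\kappa_n\sqrt d$.

*Proof.* (a) By Theorem 4.6.1 of Vershynin (2018), $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_d\|\le C\sqrt{d/n_0}=o(1)$ with probability at least $1-2e^{-d}$. This gives the claim about $B$.

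The conditional mean $\mathbb E(|e|\mid X)$ is at least $|g^\top Z|$ and at least $\sigma_1-|g^\top Z|$. Hölder's inequality and the sub-Gaussian bound give $\mathbb E|g^\top Z|\ge c|g|$. Hence $\mathbb E|e|\ge c$. Since $\|e\|_q\le C$, another use of Hölder's inequality gives $\mathbb P(|e|\ge c_1)\ge c_1$ for a constant $c_1>0$. Thus
$$h(\tau)\ge c_1\min(c_1^2/\tau^2,1).\tag{A.1}$$
The function $h$ is continuous and decreases to zero, so there are $\tau_-<\tau_+$ with $h(\tau_\mp)=(1\pm1/\ell)\gamma$.

Let $\hat h$ be the left side of (3.1). Chernoff's bound for $[0,1]$-valued variables gives $\hat h(\tau_-)>\gamma>\hat h(\tau_+)$, except with probability at most $2\exp(-cn_0\gamma/\ell^2)\le2\exp(-c\ell^{2a-3})$. The function $\hat h$ is continuous, initially constant, and then strictly decreasing. So (3.1) has a unique solution, which lies in $(\tau_-,\tau_+)$. The lower bound on $\hat\tau$ follows from (A.1).

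(b) Write $w=\xi BZ$, where $|\xi|\le\rho$ and $n\mathbb E\xi^2=h(\hat\tau)/\gamma\le2$. It suffices to bound $n\mathbb E(\xi^2|v^\top BZ|^k)$.

If $q\ge2$, use $n\xi^2\le Ce^2$ and $\mathbb E(e^2\mid X)\le K^2+(g^\top Z)^2$ to get the bound $(C\sqrt k)^k$.

If $q<2$, Hölder's inequality with exponent $r=\log n$, together with $\xi^2\le1$, gives the bound
$$n(\mathbb E\xi^2)^{1-1/r}\,\|v^\top BZ\|_{kr}^k\le(C\sqrt{k\log n})^k .$$
Here $\log n\le C\ell$, because $\kappa_n\le1$ means $d\ge n^{4/q-2}$.

(c) We have $\mu=(n\rho/\hat\tau)B\,\mathbb E\{\psi_{\hat\tau}(e)Z\}$, $\mathbb E(eZ)=g$ and $n\rho/\hat\tau\le C\sqrt n$. For unit $v$,
$$\big|\mathbb E[\{e-\psi_{\hat\tau}(e)\}v^\top Z]\big|\le\|e\,v^\top Z\|_q\,\mathbb P(|e|>\hat\tau)^{1-1/q}.$$
The first factor is at most $C$. Moreover $\mathbb P(|e|>\hat\tau)\le h(\hat\tau)\wedge C\hat\tau^{-q}\le C\gamma^{(q\vee2)/2}$. The left side of (c) is therefore at most $Cn\gamma^{(q\vee2)(1-1/q)}$. Substituting $\gamma=\ell^{2a}/n$ finishes the proof. ∎

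For the rest of this appendix we condition on a block $I_0$ for which (a)–(c) hold. Write $\mathbb E_{j-1}$ for expectation given the observations that precede $w_j$. We call $\sum_j\mathbb E_{j-1}y_j$ the *drift* of an adapted sum $\sum_jy_j$, and the rest its *martingale part*.

**Lemma A.2.** *Consider an adapted sum of at most $n$ real or complex vectors $y_j$. Let $A_j,A_j'$ be predictable matrices with $\|A_j\|_F\prec x$ and $\|A_j'\|_F\prec x'$.*

(R1) *If $|y_j|\le|A_jw_j|$, the martingale part is $\prec x$.*

(R2) *If $|y_j|\le|A_jw_j|\,|A_j'w_j|$, the martingale part is $\prec\rho xx'$.*

*Proof.* Theorem 4.1 of Pinelis (1994) implies that, for martingale differences $\bar y_j$ in a Hilbert space and $p\ge2$,
$$\Big\|\sum_j\bar y_j\Big\|_p\le Cp\Big\{\Big\|\Big(\sum_j\mathbb E_{j-1}|\bar y_j|^2\Big)^{1/2}\Big\|_p+\Big(\sum_j\mathbb E|\bar y_j|^p\Big)^{1/p}\Big\}.$$
So if $n\mathbb E_{j-1}|y_j|^k\le x_j^k$ for $k=2$ and $k=p$, the martingale part has $L^p$ norm at most $Cp\max_j\|x_j\|_p$.

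Lemma A.1(b) and Jensen's inequality, applied to the spectral decomposition of $A^\top A$, give
$$n\mathbb E|Aw|^k\le\rho^{k-2}(C_b\ell^2\|A\|_F)^k .$$
For complex $A$, stack its real and imaginary parts. Taking $p=b\ell^2$ proves (R1). By the Cauchy–Schwarz inequality and $\rho^{2k-2}\le\rho^k$,
$$n\mathbb E(|Aw||A'w|)^k\le(C_b\,\rho\,\ell^4\|A\|_F\|A'\|_F)^k,$$
which proves (R2). ∎

**Lemma A.3.** *We have*
$$s^2-\tfrac12\operatorname{tr}\Lambda^2-d/\ell\prec\rho d,\tag{A.2}$$
$$U-\vartheta|\mu|^2\prec\sqrt d+|\mu|.\tag{A.3}$$

*Proof.* Recall that $n/n_0\le\ell$ and $\operatorname{tr}\Lambda\prec d$. Apply (R2) on block $I_1$, first with $A=A'=I_d$ and then with $A=A'=\Lambda^{1/2}$. This gives
$$\operatorname{tr}\hat\Lambda_1\prec d,\qquad \operatorname{tr}(\hat\Lambda_1\Lambda)-\operatorname{tr}\Lambda^2\prec\rho d .$$
Apply (R2) on block $I_2$ with $A=A'=\hat\Lambda_1^{1/2}$ to get $\operatorname{tr}\{\hat\Lambda_1(\hat\Lambda_2-\Lambda)\}\prec\rho d$. This proves (A.2).

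By (R1),
$$S_j-j\mu/n\prec\sqrt d,\qquad \mu^\top(S_j-j\mu/n)\prec|\mu|.\tag{A.4}$$
Hence the martingale part of $U=\sum_jw_j^\top S_{j-1}$ is $\prec\sqrt d+|\mu|$. Its drift $n^{-1}\sum_j\mu^\top S_{j-1}$ differs from $\vartheta|\mu|^2$ by a term $\prec|\mu|$. ∎

The next lemma controls the terms that separate $D$ from $\Pi_N$. Define
$$r_k=\sum_{j\le k}\Pi_{j-1}(u)\,m_jw_j,\qquad R(u)=\frac1s\sum_{k\le N}w_k^\top r_{k-1}.$$

**Lemma A.4.** *Suppose $|\mu|\le\rho\sqrt d$. Conditionally on all pilot blocks,*
$$s^2V_N-\vartheta\operatorname{tr}\Lambda^2\prec\rho d,\qquad \max_j|m_j|\prec\rho,\qquad R(u)\prec\rho,\qquad \frac{D(u)-1}u\prec d .$$

*Proof.* We use $s\ge\sqrt{d/\ell}$, $\rho\sqrt d\ge1$ and $|\Pi_j(u)|\le e^{T^2/2}=\sqrt\ell$ throughout. By (A.4), $S_j\prec\sqrt d$ and $S_j/s\prec1$.

For the first bound, write
$$S_j^\top\Lambda S_j=\sum_{k\le j}w_k^\top\Lambda w_k+2\sum_{k\le j}w_k^\top\Lambda S_{k-1}.$$
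The first sum has drift $(j/n)\operatorname{tr}\Lambda^2$, and its martingale part is $\prec\rho d$ by (R2). The second has drift $\prec|\mu|\sqrt d$, and its martingale part is $\prec\sqrt d$ by (R1). Thus
$$S_j^\top\Lambda S_j-(j/n)\operatorname{tr}\Lambda^2\prec\rho d .$$
Now $s^2V_N=\sum_j(w_j^\top S_{j-1})^2$ has drift $n^{-1}\sum_jS_{j-1}^\top\Lambda S_{j-1}$, and its martingale part is $\prec\rho d$ by (R2). The first bound follows.

For the second, let $p=b\ell^2$. By Lemma A.1(b),
$$\mathbb E\max_j|m_j|^p\le\sum_j\mathbb E|m_j|^p\le\rho^{p-2}(C_b\ell^2)^p\max_j\mathbb E|S_j/s|^p,$$
and $\rho^{-2/p}\to1$.

For the third, the drift of $r_k$ is $n^{-1}\sum_{j\le k}\Pi_{j-1}\Lambda S_{j-1}/s\prec1$. Apply (R2) with $A_j=\sqrt\ell\,S_{j-1}^\top/s$, and with $A_j'=I_d$ or $A'_j=\mu^\top$. This gives
$$r_k\prec\rho\sqrt d,\qquad \mu^\top r_k\prec|\mu|\le\rho\sqrt d .$$
The first of these and (R1) bound the martingale part of $sR(u)$, and the second bounds its drift. So $R(u)\prec\rho$.

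For the last, put $y_k=\sum_{j\le k}\Pi_{j-1}(w_j+\mathrm ium_jS_{j-1})$. Its martingale part is $\prec\sqrt d$ by (R1), and its drift is $\prec|\mu|\sqrt d$. Hence $y_k\prec d$. One more use of (R1) gives $\sum_kw_k^\top y_{k-1}\prec(1+|\mu|)d$. Dividing by $s$ completes the proof. ∎

## Appendix B. Proofs for Section 2

### B.1 A family of complex measures

Let $X$ have the law $P_X$ at which $\mathcal C_n$ is Gaussian-efficient. Let $\phi\in[0,1]$ be the conditional probability, given the data, that $0\in\mathcal C_n$. Choose $c_0\in(0,1]$ with $\mathbb E|G|^q+c_0<(K\,\mathbb E|G|)^q$, and fix $L\ge2$. For $\zeta\in\mathbb C$ and a unit vector $v$, put
$$M=Ln^{1/(q\wedge2)},\qquad p_n=c_0M^{-q},\qquad \eta=\zeta d^{1/4}n^{-1/2},$$
$$l_v=v^\top Z,\qquad f_v=\psi_L(l_v).$$
Note that $np_n\le1/L$ and $n/M^2\le1/L^2$.

For complex $t$, let $\mathcal N(t,1)$ be the measure with density $e^{ty-t^2/2}$ with respect to $\mathcal N(0,1)$. Define complex measures $P_{\zeta,v}$ and $Q_{\zeta,v}$ with $X$-marginal $P_X$ and conditional measures
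$$P_{\zeta,v}(\cdot\mid X)=\mathcal N(\eta l_v,1),$$
$$\begin{aligned}Q_{\zeta,v}(\cdot\mid X)={}&(1-p_n)\Big\{\mathcal N(\eta f_v,1)-\frac{\eta f_v}{2M}(\delta_M-\delta_{-M})-\frac{\eta^2f_v^2}{2M^2}(\delta_M-2\delta_0+\delta_{-M})\Big\}\\&+\frac{p_n}3(\delta_M+\delta_0+\delta_{-M}).\end{aligned}$$
The latter has mass one, mean zero, and second moment $1-p_n+2p_nM^2/3$, which does not depend on $X$.

For real $\zeta$, its three atoms are nonnegative if $|\eta|L/M\le p_n/3$, that is, if
$$|\zeta|\le\zeta_n:=\frac{c_0}{3L^q}\sqrt{\kappa_n}.\tag{B.1}$$
If in addition $\zeta$ stays bounded, then under $Q_{\zeta,v}$,
$$\mathbb E(|Y|\mid X)\ge(1-p_n)\mathbb E|G|,\qquad \mathbb E(|Y|^q\mid X)\le\mathbb E|G|^q+c_0+o(1).$$
For large $n$, such a $Q_{\zeta,v}$ is therefore a law in $\mathcal P_q^\circ$ with $\theta^*=0$.

With $v$ uniform on the unit sphere, define
$$\Gamma_0(\zeta)=\mathbb E_v\int\phi\,dP_{\zeta,v}^{\otimes n},\qquad \Gamma_1(\zeta)=\mathbb E_v\int\phi\,dQ_{\zeta,v}^{\otimes n}.$$
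Both functions are even. For real $\zeta$, $\Gamma_0$ is an average probability of covering a false value. On the real interval (B.1), $\Gamma_1$ is an average probability of covering the true value. The next lemma compares them on a disc whose radius does not shrink with $\kappa_n$.

**Lemma B.1.** *Fix $b>0$. There is $C_b$, depending only on $b$ and $A_0$, such that for large $n$ both functions are holomorphic on $|\zeta|<b$ and satisfy there*
$$|\Gamma_0(\zeta)|\le C_b,\qquad |\Gamma_1(\zeta)-\Gamma_0(\zeta)|\le C_bL^{-1/2}.$$

*Proof.* Identify measures with their densities in $L^2(\nu)$, where
$$\nu=P_X\otimes\{\mathcal N(0,1)+n^{-1}(\delta_M+\delta_0+\delta_{-M})\}.$$
The total mass of $\nu^{\otimes n}$ is at most $e^3$. The vectors $(1,0,-1)$, $(1,-2,1)$ and $(1,1,1)$ are orthogonal, so Gaussian integration gives
$$\begin{aligned}
\langle P_{\zeta,v},P_{\zeta,v'}\rangle&=\mathbb E e^{|\eta|^2l_vl_{v'}},\\
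\langle Q_{\zeta,v},P_{\zeta,v'}\rangle&=(1-p_n)\,\mathbb Ee^{|\eta|^2f_vl_{v'}},\\
\langle Q_{\zeta,v},Q_{\zeta,v'}\rangle&=(1-p_n)^2\,\mathbb E\Big\{e^{|\eta|^2f_vf_{v'}}+\frac{n|\eta|^2f_vf_{v'}}{2M^2}+\frac{3n|\eta|^4f_v^2f_{v'}^2}{2M^4}\Big\}+\frac{np_n^2}3 .
\end{aligned}$$
For each large $n$ these are bounded uniformly in $v,v'$ and $|\zeta|<b$. The densities are entire in $\zeta$, so the theorems of Fubini and Morera give holomorphy.

The products in the exponents are uniformly sub-exponential, and $n|\eta|^4\le b^4d/n\to0$. Expanding to first order, the $n$th power of each inner product is
$$\exp\{|\zeta|^2\sqrt d\,k(v,v')+O(1/L)+o(1)\},\tag{B.2}$$
uniformly in $v,v'$ and $\zeta$. Here $k$ is, respectively,
$$k_0=\mathbb E(l_vl_{v'}),\qquad k_1=\mathbb E(f_vl_{v'}),\qquad k_2=\Big(1+\frac n{2M^2}\Big)\mathbb E(f_vf_{v'}).$$

For any $\chi\in L^2(P_X)$, the maps $v\mapsto\mathbb E(\chi l_v)$ and $v\mapsto\mathbb E(\chi f_v)$ are odd and $\|\chi\|_2$-Lipschitz. By concentration on the sphere (Vershynin, 2018, Theorem 5.1.4), $\sqrt d$ times either map has sub-Gaussian norm at most $C\|\chi\|_2$.

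We have $\|f_v\|_2\le\|l_v\|_2=1$ and $\|f_v-l_v\|_2\le\|l_v^2\|_2/L\le C/L$. Apply the concentration bound in one direction while holding the other fixed. For independent uniform $v,v'$, each $\sqrt d\,k_i$ then has sub-Gaussian norm at most $C$. The identities
$$k_1-k_0=\mathbb E\{(f_v-l_v)l_{v'}\},\qquad \mathbb E(f_vf_{v'})-k_1=\mathbb E\{f_v(f_{v'}-l_{v'})\}$$
show in the same way that $\sqrt d(k_1-k_0)$ and $\sqrt d(k_2-k_1)$ have $L^2$ norm at most $C/L$.

Let $\bar P=\mathbb E_vP_{\zeta,v}^{\otimes n}$ and $\bar Q=\mathbb E_vQ_{\zeta,v}^{\otimes n}$. By (B.2), $\|\bar P\|\le C_b$ in $L^2(\nu^{\otimes n})$. Using also $|e^x-e^y|\le|x-y|(e^x+e^y)$ and the Cauchy–Schwarz inequality,
$$\|\bar Q-\bar P\|^2=\mathbb E_{v,v'}\big[\langle Q_{\zeta,v},Q_{\zeta,v'}\rangle^n-2\langle Q_{\zeta,v},P_{\zeta,v'}\rangle^n+\langle P_{\zeta,v},P_{\zeta,v'}\rangle^n\big]\le\frac{C_b}L+o(1).$$
Since $\phi$ has norm at most $e^{3/2}$ in this space, the lemma follows. ∎

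### B.2 Proof of Theorem 2.1

For real $\zeta$, $P_{\zeta,v}$ is the Gaussian linear model with $\theta^*=\eta\Sigma^{-1/2}v$, for which $\lambda(0)=\zeta^2\sqrt d$. Gaussian efficiency gives
$$\Gamma_0(\zeta)-\beta_d(\zeta^2\sqrt d)\to0,\qquad\zeta\in\mathbb R.\tag{B.3}$$

*Proof of (i).* Every subsequence has a further subsequence along which $d$ is constant or tends to infinity. Along it, $\Gamma_0$ converges on the real line to $\beta_d(\zeta^2\sqrt d)$ or to $\Phi(z_\alpha-\zeta^2/\sqrt2)$. By Lemma B.1 and Vitali's theorem, $\Gamma_0''(0)$ converges to the second derivative of the limit, namely
$$-2\sqrt d\,\pi_{d+2}(\chi^2_{d,\alpha})\qquad\text{or}\qquad-\sqrt2\,\varphi(z_\alpha),$$
where $\pi_{d+2}$ is the $\chi^2_{d+2}$ density. The first expression is negative for each $d$ and tends to the second as $d\to\infty$. Hence $|\Gamma_0''(0)|\ge c_\alpha$ for large $n$, where $c_\alpha>0$ depends only on $\alpha$.

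Apply Lemma B.1 with $b=2$. By Cauchy's estimate we can fix $L=L(\alpha,A_0)$ so that $|\Gamma_1''(0)|\ge c_\alpha/2$ for large $n$. Since $\Gamma_1$ is even and bounded on the unit disc, for real $|\zeta|\le1/2$,
$$|\Gamma_1(\zeta)-\Gamma_1(0)|\ge c_\alpha\zeta^2/4-C\zeta^4 .$$
The right side is at least $c_\alpha\zeta^2/8$ for $|\zeta|\le\zeta_*$, where $\zeta_*=\zeta_*(\alpha,A_0)\in(0,1/2]$.

Take $\zeta=\zeta_n\wedge\zeta_*$. By (B.1), both $\Gamma_1(\zeta)$ and $\Gamma_1(0)$ are averages of coverage probabilities under laws in $\mathcal P_q^\circ$. Therefore
$$2\Delta_n(\mathcal C_n,\mathcal P_q^\circ)\ge c_\alpha(\zeta_n\wedge\zeta_*)^2/8,$$
which proves (i).

*Proof of (ii).* Any fixed real $\zeta$ now satisfies (B.1) for large $n$. By Lemma B.1 and (B.3),
$$\limsup_n\inf_{P\in\mathcal P_q^\circ}\mathbb P_P(\theta^*\in\mathcal C_n)\le\limsup_n\Gamma_1(\zeta)\le\sup_d\beta_d(\zeta^2\sqrt d)+C_{|\zeta|+1}L^{-1/2}.$$
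Let $L\to\infty$ and then $\zeta\to\infty$. The supremum tends to zero by Chebyshev's inequality, since $\chi^2_{d,\alpha}\le d+\sqrt{2d/\alpha}$ and $\chi_d^2(\lambda)$ has mean $d+\lambda$ and variance $2d+4\lambda$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 3.1

We may assume $\ell^{2aq+3}\kappa_n\le1$, since otherwise the bound is trivial. In the first two parts take $\theta=\theta^*$. We condition on pilot blocks for which Lemma A.1 holds and
$$s^2\ge\tfrac12\operatorname{tr}\Lambda^2+d/(2\ell).\tag{C.1}$$
By (A.2), such blocks occur w.o.p. Since $g=0$, Lemma A.1(c) gives
$$|\mu|^2\le C\ell^{2aq}\kappa_n\sqrt d\le\sqrt d .\tag{C.2}$$
In particular $|\mu|\le\rho\sqrt d$, so Lemma A.4 applies. We also use the bound
$$|\mathcal J[f_1]-\mathcal J[f_2]|\le\int_0^Te^{-u^2/2}|f_1(u)-f_2(u)|\,\frac{du}u.\tag{C.3}$$

*Part 1 (The expectation of $J$).* In (3.2), integrate first over $w_k$ and then over $w_j$. This gives the exact formula
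$$\mathbb ED(u)-1=\frac{\mathrm iu}{sn^2}\sum_{j<k}\mathbb E\Big[\Pi_{j-1}(u)\Big\{|\mu|^2+\frac{\mathrm iu}s(\mu^\top S_{j-1})^2\Big\}\Big].$$
Since $\mathbb E(\mu^\top S_j)^2\le|\mu|^2(\|\Lambda\|+|\mu|^2)$,
$$|\mathbb ED(u)-1|\le u\sqrt\ell\,\frac{|\mu|^2}s\Big\{1+\frac{T(\|\Lambda\|+|\mu|^2)}s\Big\}\le u\,\ell\,\frac{|\mu|^2}{\sqrt d}\,(1+2T\sqrt\ell).$$
The functional $\mathcal J$ is affine, and $\mathcal J[1]=1-\alpha$. By (C.2) and (C.3),
$$|\mathbb EJ-(1-\alpha)|\le\ell^2|\mu|^2/\sqrt d\le\ell^{2aq+3}\kappa_n.\tag{C.4}$$

*Part 2 (The adjustment of $J$).* By (C.1) and Lemma A.4, w.o.p. $V_N\le1$ and $T^3\max_j|m_j|\le1/2$. On this event every indicator in the $\Pi_j$ equals one, so
$$\Pi_N=1+\frac{\mathrm iu}s\sum_kw_k^\top(\Pi_{k-1}S_{k-1}),$$
$$\Pi_jS_j-\Pi_{j-1}S_{j-1}=\Pi_{j-1}\big(w_j+\mathrm ium_jS_{j-1}+\mathrm ium_jw_j\big).$$
Sum the second identity over $j<k$ and substitute it into the first. The result is
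$$D(u)=\Pi_N(u)+u^2R(u).$$

The inequality $|\log(1+\mathrm ix)-\mathrm ix-x^2/2|\le|x|^3$ for $|x|\le1/2$ gives, on the same event,
$$e^{-u^2/2}\big|\Pi_N(u)-e^{\mathrm iuW+u^2V_N/2}\big|\le2u^3\max_j|m_j| .$$
By (C.3),
$$|J-J_0|\le T^3\max_j|m_j|+\int_0^Tu|R(u)|\,du$$
on that event. The right side is $\prec\rho$. Hence $|J-J_0|\le1/\ell$ w.o.p., and then $c_n(\theta^*)=J$.

The last bound of Lemma A.4 and (C.3) give $J\prec d$. By the Cauchy–Schwarz inequality,
$$|\mathbb Ec_n(\theta^*)-\mathbb EJ|\le(1+\|J\|_2)\,\mathbb P\{c_n(\theta^*)\ne J\}^{1/2}=o(e^{-\ell^2}).\tag{C.5}$$

*Part 3 (The enclosing ellipsoid).* Condition on $\tilde\theta$, and apply Lemmas A.1 and A.3 to the second half of the sample at $\theta=\tilde\theta$. Primes refer to this run. By (A.3), w.o.p.
$$\big|U'-|\mu'|^2/2\big|=o(d+|\mu'|^2),$$
and therefore
$$|\mu'|^2\le3(|U'|+d),\qquad|U'|\le|\mu'|^2+d.\tag{C.6}$$
Lemma A.1(c) now yields
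$$\frac{n'\rho}{\hat\tau'}|B'g'|\le|\mu'|+\sqrt d\le(\sqrt3+1)(|U'|+d)^{1/2}.$$
The singular values of $B'$ are $1+o(1)$, so w.o.p.
$$|(\hat\Sigma')^{1/2}(\theta^*-\tilde\theta)|\le3\hat r/4.\tag{C.7}$$
Thus $\theta^*\in\mathcal B$ w.o.p.

Combine (C.4) and (C.5) with the probabilities of the excluded pilot blocks and of $\{\theta^*\notin\mathcal B\}$. Since $e^{-\ell^2}=d^{-\log d}$, the theorem follows. ∎

### C.2 Proof of Theorem 3.2

It suffices to consider sequences of laws in $\mathcal P_q^\circ$ and points $\theta$ for which $\lambda=\lambda(\theta)$ satisfies $\lambda/\sqrt d\to b\in[0,\infty]$. Then $\beta_d(\lambda)\to\Phi(z_\alpha-b/\sqrt2)$. Condition on any pilot blocks for which Lemma A.1 holds and $|s^2-\frac12\operatorname{tr}\Lambda^2|\le2d/\ell$. Such blocks occur w.o.p.

Let $\sigma_e^2=\mathbb Ee^2=\sigma^2+|g|^2$, which is of order one under our normalization. Since $q>2$, we have $\hat\tau^2h(\hat\tau)=\sigma_e^2-O(\hat\tau^{2-q})$, so Lemma A.1(a) gives $\hat\tau\sim\sigma_e\rho\sqrt n$. The bound in Lemma A.1(c) is $C\ell^{2aq}n^{2-q}=o(1)$. Hence
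$$|\mu|^2=\{1+o(1)\}\frac{\lambda}{1+\lambda/n}+o(1).\tag{C.8}$$
Also $\|\Lambda\|\le C$ and $s^2\le Cd$.

*Case 1: $b=\infty$.* By (C.8), $|\mu|^2/\sqrt d\to\infty$. The Hoeffding decomposition gives
$$\mathbb EU=\vartheta|\mu|^2,\qquad\operatorname{var}(U)\le\operatorname{tr}\Lambda^2+\mu^\top\Lambda\mu\le C(d+|\mu|^2).$$
So $W\to\infty$ in probability. By (3.3) and $|c_n(\theta)-J_0|\le1/\ell$, we obtain $\mathbb P(\theta\in\hat{\mathcal C}_n)\to0$.

*Case 2: $b<\infty$.* Now $g\to0$. Uniformly over unit $v$,
$$\mathbb E\{\psi_{\hat\tau}^2(e)(v^\top Z)^2\}=\sigma^2+O(|g|^2+\hat\tau^{2-q}).$$
Thus $\|\Lambda-I_d\|\to0$ and $s^2\sim d/2$. Since $|\mu|^2=O(\sqrt d)$, Lemma A.4 gives $V_N\to1$ and $\max_j|m_j|\to0$ in $L^2$.

The drift terms $\mathbb E_{j-1}m_j=\mu^\top S_{j-1}/(ns)$ have $L^2$ norm $O(1/n)$, so the sum of their squares tends to zero in $L^1$. Their sum has mean $\vartheta|\mu|^2/s\to b/\sqrt2$ and standard deviation $O(|\mu|/s)\to0$.

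It follows that the martingale differences $m_j-\mathbb E_{j-1}m_j$ have maximum modulus tending to zero in $L^2$, and sum of squares tending to one in probability. These two conditions imply that their sum is asymptotically standard normal (McLeish, 1974, Theorem 2.3). So $W$ converges in law to $\mathcal N(b/\sqrt2,1)$. By (3.3) and Slutsky's lemma,
$$\mathbb Ec_n(\theta)\to\Phi(z_\alpha-b/\sqrt2).$$

It remains to treat $\mathcal B$. The usual variance formula for least squares and the covariance bound in Lemma A.1(a) give $\lambda(\tilde\theta)=O_{\mathbb P}(d)$. In the second-half run, therefore,
$$\frac{\hat\tau'}{n'\rho}=\{1+o_{\mathbb P}(1)\}\frac{\sigma}{\sqrt{n'}},$$
and $|U'|=O_{\mathbb P}(d)$ by (C.6) and (C.8). Hence $\hat r=O_{\mathbb P}(\sigma\sqrt{d/n})$, which proves the diameter bound.

Also $\hat r\ge\sigma\sqrt{d/n}$ with probability tending to one. In Case 2, the distance from $\theta$ to $\theta^*$ is $O(\sigma d^{1/4}/\sqrt n)$, which is $o_{\mathbb P}(\hat r)$. By (C.7), $\mathbb P(\theta\in\mathcal B)\to1$. So $\mathbb P(\theta\in\hat{\mathcal C}_n)$ has the same limit as $\mathbb Ec_n(\theta)$. ∎

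### C.3 Proof of Corollary 3.1

Theorem 2.1 concerns the smaller class $\mathcal P_q^\circ$, and Theorem 3.1 concerns the larger class $\mathcal P_q$. By Theorem 3.2, $\hat{\mathcal C}_n$ is Gaussian-efficient.

In both cases of (i), $d^{-\log d}\le\kappa_n$ for large $n$, so the bounds match as claimed. For (ii), use $\kappa_n=d^{-1/2}$. For (iii), use $\kappa_n^2=n^{4/q-2}/d$. The stated lower bound on $d$ gives $\ell^{2aq+3}\kappa_n\to0$, and Theorem 2.1(i) gives the necessary condition. If $q\le4/3$, then $\kappa_n^2\ge n/d\to\infty$, and Theorem 2.1(ii) applies. ∎
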